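# The Joint Cost of Mean-Shift and Variance-Inflation Outliers in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information about a linear model survives when mean-shift and variance-inflation outliers of arbitrary size occur together. Suppose that at least $m$ of $n$ cases are clean, at most $k$ have a shifted mean, and the others have inflated variances. We assume Gaussian errors, a Gaussian design with known and well-conditioned covariance, and contamination that does not depend on the design. In the worst case the sample is then worth $N$ clean cases, where
$$N\asymp \frac{m^2\log(e+k/m)}{n^{1/3}(m+k)^{2/3}},$$
and we find the exact constant in three limiting regimes. If $N$ exceeds the sparsity by a polylogarithmic factor and the parameters are polynomially bounded, $N$ gives the exact asymptotic minimax risk of dense estimation. For uncorrelated features it also gives the exact risk of sparse estimation and the sharp threshold for feature selection. A polynomial-time procedure attains these limits without knowing $m$, $k$ or the error variance. The two types of outliers compound: together they can cost a power of $n$ more than either does alone.

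*Keywords:* Fisher information; Mean-shift outliers; Minimax estimation; Variable selection; Variance-inflation outliers.

## 1 Introduction

Large regression datasets often pool cases of very different quality. Some responses are systematically wrong, others are merely imprecise, and the analyst rarely knows which are which. The classical descriptions of these two defects are the *mean-shift outlier model* (MSOM) and the *variance-inflation outlier model* (VIOM) (Cook et al. 1982; Beckman and Cook 1983; Thompson 1985).

Insolia et al. (2021) studied their co-occurrence in high dimensions. Their procedure removes MSOM outliers, down-weights VIOM outliers and selects features, with the aim of matching an oracle that knows every label and weight. Their guarantees assume that the outliers are large enough to be identified individually. Without that assumption, it is natural to ask how accurate any procedure can be, which weights are optimal, and whether the two contaminations can be assessed separately.

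We answer these questions for Gaussian errors and a Gaussian design with known, well-conditioned covariance, when the contamination does not depend on the design. The clean cases may form any fraction of the sample, including a vanishing one. Specifically:

(i) We compute the least Fisher information $N$ of the doubly contaminated model. Its order is given for all numbers of outliers, and its exact constant in three limiting regimes (Theorem 1).

(ii) We show that every fixed bounded score with non-negative weights loses a factor of order $\log(k/m)$ in worst-case information when $k/m$ is large (Proposition 1).

(iii) We prove that $N$ is the exact effective sample size for dense estimation and, with uncorrelated features, for sparse estimation and selection. A polynomial-time procedure attains it (Theorems 2 and 3). This part requires polynomially bounded parameters and $N$ larger than the sparsity by a polylogarithmic factor.

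The main finding is the interaction in (i). The label-aware oracle has $m$ useful cases in the worst case, so the price of not knowing the labels is
$$\frac mN\asymp\Big(\frac nm\Big)^{1/3}\,\frac{(1+k/m)^{2/3}}{\log(e+k/m)}. \tag{1}$$
The first factor is the price of variance inflation alone. Mean shifts multiply it by the second factor, which can be a power of $n$ even when they are a vanishing fraction of the outliers. To our knowledge, neither this law nor its constants were previously known.

Section 2 reviews related work, Section 3 states the results, Section 4 gives an example and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Background

We draw on work about heavy contamination of a single type, and on the theory of least favorable distributions.

### 2.1 Heavy Contamination of a Single Type

In *oblivious* regression, all but $m$ errors are arbitrary but independent of the design. Following Suggala et al. (2019), d'Orsi et al. (2021a,b) analyzed Huber-loss estimators in this model. With $s$ active features out of $p$ they obtain squared error of order $s\log(p)\,n/m^2$, which corresponds to an effective sample size $m^2/n$. This is optimal for arbitrary errors, and it is the best guarantee we know that covers the doubly contaminated model at all contamination levels. For that model, Theorem 1 improves it by the factor $\{n/(m+k)\}^{2/3}\log(e+k/m)$.

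The *subset-of-signals* model has unknown variances and no mean shifts. For a location parameter it was studied by Liang and Yuan (2020), Compton and Valiant (2024) and Han et al. (2026). For dense regression, Compton and Schramm (2026) attain the effective sample size $m^{4/3}n^{-1/3}$ up to logarithmic factors in polynomial time, with a nearly matching lower bound. Their results need symmetric errors, so they do not cover mean shifts. Our case $k=0$ has the same order, with no logarithmic gap and with an exact constant. Both lines of work allow more general designs and errors than we do.

### 2.2 Least Favorable Distributions and Efficient Scores

The duality between minimax scores and least Fisher information is due to Huber (1964). Minimizing the information under mean-shift contamination alone is the problem of Mallows (1978); see also Bickel and Collins (1983). Johnstone (1994) analyzed it as the contaminated fraction tends to zero. Theorem 1(2) gives the opposite limit. Fourier deconvolution was used against mean shifts by Cai and Jin (2010) and Kotekal and Gao (2025), to estimate a null distribution.

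Our procedure combines several known devices. These are one-step efficient updates (Bickel 1982), selection of a score by a quadratic criterion (Cox 1985; Feng et al. 2024), and debiasing with a known covariance and sample splitting (Javanmard and Montanari 2018; Ndaoud and Tsybakov 2020). The clean Gaussian benchmarks in Theorem 3 are those of Donoho et al. (1992) and Butucea et al. (2018).

## 3 Our Proposal

Consider independent cases
$$y_i=\alpha+x_i^T\beta+\sigma(\mu_i+e_i),\qquad e_i\sim \mathcal N(0,1),\quad i=1,\dots,n, \tag{2}$$
where $\beta\in\mathbb R^p$ and $x_i,\mu_i,e_i$ are independent. Clean cases have $\mu_i=0$. For MSOM outliers, $i\in\mathcal S_\phi$, the shift $\mu_i$ is a fixed real number. For VIOM outliers, $i\in\mathcal S_\gamma$, we have $\mu_i\sim\mathcal N(0,\omega_i)$ with $\omega_i\ge0$.

The two sets are disjoint and non-random, with $|\mathcal S_\phi|\le k$ and $|\mathcal S_\gamma|\le b$, and we put $m=n-k-b$. The sets, shifts and variances are unknown and otherwise unrestricted.

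### 3.1 Step 1: The Effective Sample Size

Write $\varphi$ for the standard normal density. For a non-negative function $f$, not necessarily of unit mass, let $I(f)=\int f'^2/f$.

**Definition 1 (Effective sample size).** For $c=(m,k,b)\in[0,\infty)^3$, let $\mathcal G(c)$ be the set of measures $m\delta_0+kQ_1+bQ_2$, where $Q_1$ is any probability distribution and $Q_2$ is any mixture of the laws $\mathcal N(0,\omega)$, $\omega\ge0$. Define
$$N=N(c)=\inf_{G\in\mathcal G(c)}I(\varphi*G).$$

**Theorem 1 (Joint cost of the two contaminations).** *For all $m>0$ and $k,b\ge0$, with $n=m+k+b$,*
$$N\asymp\frac{m^2\log(e+k/m)}{n^{1/3}(m+k)^{2/3}}, \tag{3}$$
*where the implied constants are universal. Moreover:*

1. *Both types. If $k/m\to\infty$ and $b/k\to\infty$, then*
$$N\sim\frac1{\pi^2}\Big(\frac43\Big)^{1/3}\frac{m^2\log(k/m)}{k^{2/3}n^{1/3}}.$$
2. *Mostly mean shifts. If $k/m\to\infty$ and $b/k\to0$, then $N\sim m^2\log(k/m)/(\pi^2n)$.*
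3. *Mostly variance inflation. If $k/m\to0$ and $b/m\to\infty$, then $N\sim3\{m^4/(16\pi n)\}^{1/3}$.*

The nearly least favorable contamination in part 1 explains the interaction. Some MSOM outliers sit on a lattice through the origin, so that the clean cases become one tooth of a comb. Gaussian noise smooths this comb almost completely when its spacing is about $2\pi/\sqrt{\log(k/m)}$. The remaining MSOM outliers extend it into a wide bump. The VIOM outliers then supply a much taller Laplace background, which makes the slopes of the bump hard to observe.

### 3.2 Step 2: Scores and Weights Estimation

For a bounded score $\psi$ and $f=\varphi*G$, put
$$A(\psi,f)=-\int\psi f',\qquad B(\psi,f)=\int\psi^2f.$$
The ratio $A^2/B$ is the reciprocal of the usual sandwich variance, and
$$2A-B\le A^2/B\le I(f). \tag{4}$$
The score gives weight $\psi(r)/r$ to a residual $r$. Trimming and down-weighting both use non-negative weights.

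**Proposition 1 (Limits of down-weighting).** *Let $\psi$ be bounded and not almost everywhere zero, and let $\mathcal I(\psi)=\inf_{G\in\mathcal G(c)}A^2/B$. For a universal constant $C$:*

1. *if $\psi$ is non-decreasing, then $\mathcal I(\psi)\le Cm^2/n$;*
2. *if $r\psi(r)\ge0$ for all $r$, then $\mathcal I(\psi)\le CN/\log(e+k/m)$.*

Part 1 parallels the barrier for convex losses in Compton and Schramm (2026). Part 2 shows that, when $k/m$ is large, a score can reach the order of $N$ only if its weights change sign.

We now construct an estimator that reaches $N$. Let $L=\log(np)$. Limits are taken as $n\to\infty$, and everything except a known constant $C_0\ge1$ may depend on $n$.

**Conditions List 1.**

A. *Design.* The $x_i$ are $\mathcal N(0,\Sigma)$, where $\Sigma$ is known and has eigenvalues in $[1/C_0,C_0]$.

B. *Leverage points.* As an exception to A and (2), up to $\ell$ cases in $\mathcal S_\phi$ may have an arbitrary distribution of $(x_i,y_i)$, still independently of the other cases. The bound $\ell\ge0$ is known.

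C. *Parameters.* $\|\beta\|_0\le s$ with $1\le s\le p$. The quantities $|\alpha|$, $\|\beta\|_\infty$, $\sigma$ and $1/\sigma$ are at most $M=(np)^{C_0}$.

D. *Sample size.* $N\ge(s+\ell^2)L^{30}$.

Let $V_c(\psi)=\inf_{G\in\mathcal G(c)}(2A-B)$. For each integer triple $c$ with total at most $n$, Lemma B.1 computes a step function $\psi_c$ with
$$|\psi_c|\le2\sqrt{\log n},\qquad V_c(\psi_c)\ge N(c)-1. \tag{5}$$
A *candidate* consists of such a triple, a center $\theta\in[-M,M]$ that is a multiple of $1/(n^2M)$, and a scale $\varsigma\in[1/M,M^3]$ of the form $(1+n^{-2})^j/M$. There are polynomially many candidates.

Let $J=\lceil L\rceil$. Assign the cases independently to $J+1$ batches, with probabilities $\pi_t=L^{-2}$ for $t\le J$ and $\pi_{J+1}=1-J/L^2$. Start from $\beta^{(0)}=0$ and $\tau_0=M$, and process batch $t$ as follows.

1. Draw independent $z_i\sim\mathcal N(0,1)$. For each candidate compute
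$$\psi_i=\Big(1-\frac1L\Big)\psi_c\Big(\frac{y_i-x_i^T\beta^{(t-1)}-\theta}{\varsigma}+\frac{z_i}L\Big),$$
$$\hat A=L\sum_i\psi_iz_i,\qquad\hat B=\sum_i\psi_i^2,\qquad\hat N=2\hat A-\hat B.$$
2. Among candidates with $\hat N\ge N_0:=(1+\ell^2)L^{22}$, choose one minimizing $\tau^\circ=\varsigma/\sqrt{\hat N}$. Put $\tau_t=\max(\tau^\circ,L^{-4}\tau_{t-1})$.
3. Let $[\,\cdot\,]_L$ clip each coordinate to $[-L,L]$, and set
$$\tilde\beta^{(t)}=\beta^{(t-1)}+\frac{\varsigma}{\hat A}\sum_i\psi_i[\Sigma^{-1}x_i]_L+\Xi,$$
where $\Xi$ is drawn from $\mathcal N\big(0,(\tau_t^2-\varsigma^2\hat B/\hat A^2)\Sigma^{-1}\big)$. This is a valid covariance because $\hat A^2\ge\hat B\hat N$.
4. Obtain $\beta^{(t)}$ by setting to zero the entries of $\tilde\beta^{(t)}$ of absolute value at most $L\tau_t$.

If no candidate qualifies, the current estimate and $\tau$ are kept. The output is $\tilde\beta=\tilde\beta^{(J+1)}$ and $\hat\tau=\tau_{J+1}$. The variables $z_i$ act as an artificial feature with a known coefficient, which lets $\hat A$ measure the sensitivity of each score.

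**Theorem 2 (Adaptive attainment).** *Under Conditions List 1, the procedure uses polynomially many arithmetic operations in $n$ and $p$, and does not use $m,k,b,s,\alpha$ or $\sigma$. On an extension of the probability space there is $\zeta\sim\mathcal N(0,\Sigma^{-1})$, independent of $\hat\tau$, such that*
$$\hat\tau\le(1+o(1))\frac{\sigma}{\sqrt N},\qquad\|\tilde\beta-\beta-\hat\tau\zeta\|_\infty\le\frac{\hat\tau}{L^2}$$
*with probability $1-O((np)^{-a})$ for every fixed $a>0$, uniformly over the model.*

In particular, normal confidence intervals for $\beta_j$ with standard error $\hat\tau\{(\Sigma^{-1})_{jj}\}^{1/2}$ are asymptotically valid. No individual outlier has to be detected.

### 3.3 Step 3: Estimation and Feature Selection

Below, suprema range over all parameters and contaminations allowed by (2) and Conditions List 1. Infima range over all estimators, including those that know $m,k,b$ and $\sigma$.

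**Theorem 3 (Exact minimax limits).** *Assume Conditions List 1.*

1. *Dense estimation. If $s=p$, then*
$$\inf_{\hat\beta}\sup\sigma^{-2}E\|\hat\beta-\beta\|_2^2\sim\operatorname{tr}(\Sigma^{-1})/N.$$
2. *Sparse estimation. If $\Sigma=I_p$ and $p/s\to\infty$, then*
$$\inf_{\hat\beta}\sup\sigma^{-2}E\|\hat\beta-\beta\|_2^2\sim2s\log(p/s)/N.$$
3. *Feature selection. Let $\Sigma=I_p$, $p\to\infty$ and $s\le p/2$. Fix $\varrho>0$, and restrict the non-zero coefficients to satisfy*
$$|\beta_j|\ge\varrho\,\sigma\,\frac{\sqrt{2\log p}+\sqrt{2\log s}}{\sqrt N}.$$
*If $\varrho>1$, some selector has $\sup E|\hat{\mathcal S}\,\triangle\operatorname{supp}\beta|\to0$. If $\varrho<1$, none does.*

*The upper bounds are attained by clipping or thresholding $\tilde\beta$. Only the threshold in part 2 uses $s$.*

With $\sigma^2/n$ in place of $\sigma^2/N$, these are the limits for clean Gaussian data. In this sense the contaminated sample is worth exactly $N$ clean cases. By (1), the worst-case rate of the label-aware oracle is attainable if and only if $m\asymp n$.

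## 4 An Illustration

Take $m\asymp n^{3/5}$ clean cases and $k\asymp n^{4/5}$ MSOM outliers, and let the rest be VIOM outliers. Let $p=n$, $\Sigma=I_p$ and $\ell=0$, with $s$ fixed. Theorems 1 and 3 give the following orders.

| Cases retained | Effective sample size | Selection threshold for $\lvert\beta_j\rvert/\sigma$ |
|---|---|---|
| Clean only | $n^{3/5}$ | $n^{-3/10}\sqrt{\log n}$ |
| Clean and VIOM | $n^{7/15}$ | $n^{-7/30}\sqrt{\log n}$ |
| Clean and MSOM | $n^{2/5}\log n$ | $n^{-1/5}$ |
| All | $n^{1/3}\log n$ | $n^{-1/6}$ |

Coefficients of size $\sigma n^{-0.18}$ can be selected exactly once either group of outliers is removed. When both groups are present, no method selects them uniformly over the model. For comparison, the Huber-loss guarantee of Section 2.1 corresponds here to an effective sample size of $n^{1/5}$.

## 5 Final Remarks

Under heavy contamination, the damage done by the two classical types of outliers cannot be assessed separately. Mean shifts flatten the peak formed by the clean cases, and inflated variances hide what remains of it. Formula (3) quantifies the combined effect.

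Our results have several limitations. The sharp constants and the logarithm in (3) rely on Gaussian errors, and the logarithmic gain sets in slowly. Outside the three regimes of Theorem 1 we give $N$ in closed form only up to constants, although Theorem 3 remains exact in terms of $N$. We do not treat an unknown design covariance, or the range where $N$ is smaller than $s$ times a polylogarithmic factor.

We allow only about $\sqrt N$ arbitrary leverage points, up to logarithms. Some restriction is needed, since a constant fraction of arbitrary cases rules out consistency (Gao 2020). Finally, we have not optimized the exponent in Condition D or the running time, and we make no claim about performance at moderate sample sizes.

---

# SUPPLEMENTARY MATERIAL

## Appendix A: Theoretical Results

Throughout, $Z$ is standard normal and $\varphi_v$ is the $\mathcal N(0,v)$ density. Constants $C$ may change from line to line.

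Fisher information is homogeneous and subadditive, and $I(\varphi*g)\le I(g)$. Hence $N(c)$ is homogeneous and subadditive, and therefore convex. Very diffuse normal laws show that $N(0,k,b)=0$. It follows that $N\le m$ and that $N$ is non-increasing in $k$ and $b$. By homogeneity, $N$ is non-decreasing in $m$.

For bounded $\psi$ define
$$h_\psi(\mu)=E\{2Z\psi(\mu+Z)-\psi(\mu+Z)^2\}=\{\varphi*(2\psi'-\psi^2)\}(\mu),$$
where $\psi'$ is the distributional derivative. Then $2A-B=\int h_\psi\,dG$, so (4) gives
$$N(c)\ge V_c(\psi)=m\,h_\psi(0)+k\inf_\mu h_\psi(\mu)+b\inf_{\omega\ge0}Eh_\psi(\sqrt\omega Z). \tag{A.1}$$
Both infima are non-positive, because $Eh_\psi(\sqrt\omega Z)\le2\|\psi\|_\infty/\sqrt{1+\omega}$.

### Proof of Theorem 1

By homogeneity take $m=1$. Fix $\eta\in(0,1/2)$. All $o(1)$ terms are for fixed $\eta$, and we let $\eta\to0$ at the end.

**A Laplace background.** Given $\mathcal E>0$, set
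$$H=(\mathcal Eb/8)^{1/3},\qquad D=b/(2H),\qquad\lambda(x)=He^{-|x|/D}.$$
The function $\lambda$ has mass $b$ and is a scale mixture of centered normals (Andrews and Mallows 1974). We have
$$I(\lambda)=\frac{4H^2}b,\qquad\frac{\mathcal E}H+\frac{4H^2}b=3\Big(\frac{\mathcal E^2}b\Big)^{1/3},\qquad\varphi*\lambda(x)\ge He^{-(|x|+1)/D}, \tag{A.2}$$
where the last bound follows from Jensen's inequality.

**Upper bound in part 3.** Take $\mathcal E=\int\varphi'^2=1/(4\sqrt\pi)$, so that $H,D\to\infty$. Use $G=\delta_0+\lambda$, and keep only $\varphi*\lambda$ in the denominator of $I$. Since $|(\varphi*\lambda)'|\le(\varphi*\lambda)/D$,
$$N\le N(1,0,b)\le(1+o(1))\frac{\mathcal E}H+\frac{2\|\varphi'\|_1}D+\frac{4H^2}b.$$
As $1/D=2H/b=o(H^2/b)$, the right side is asymptotic to $3(16\pi b)^{-1/3}$.

**Upper bounds in parts 1 and 2.** Put
$$T=(1+\eta)\sqrt{\log k},\qquad\rho=T/(2\pi),\qquad\kappa(x)=e^{-\eta x^2/2}.$$
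Choose an envelope $g_0$ with $\rho\int g_0=k$:

- in part 1, $g_0(x)=(1-|x|/W)_+^2$ with $W=3k/(2\rho)$;
- in part 2, $g_0(x)=e^{-|x|/W}$ with $W=k/(2\rho)$.

Let $g=\max(g_0,\kappa)$. It differs from $g_0$ only where $|x|\le8/(\eta W)$ or, in part 1, where $|x|\ge W/2$. On the first set $|g'|\le C/W$. On the second, $\kappa$ and $\kappa'$ are exponentially small. Define the positive measure
$$G_1=\sum_{j\in\mathbb Z}\kappa(j/\rho)\,\delta_{j/\rho}+\rho(g-\kappa)\,dx.$$

Poisson summation gives $\sum_j\delta_{j/\rho}=\rho\sum_je^{ijTx}$. With $\vartheta=1/(1+\eta)$, completing the square gives
$$\varphi*(\kappa e^{it\cdot})(x)=(\varphi*\kappa)(x)\,e^{i\vartheta tx-\vartheta t^2/2}.$$
Therefore $\varphi*G_1=\rho\,\varphi*g+r$, where
$$r(x)=2\rho(\varphi*\kappa)(x)\sum_{j\ge1}e^{-\vartheta j^2T^2/2}\cos(\vartheta jTx).$$
Since $\vartheta T^2=(1+\eta)\log k$,
$$|r|\le Ck^{-(1+\eta)/2}\rho\,\varphi*\kappa,\qquad|r'(x)|\le C(T+|x|)k^{-(1+\eta)/2}\rho\,\varphi*\kappa(x). \tag{A.3}$$
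The mass of $G_1$ is $\rho\int g+\int r=k+o(1)$, and $G_1$ has a unit atom at zero. Thus $G_1-\delta_0$ is positive and eventually has mass at most $k$.

In part 1, let $F=\varphi*(\rho g+\lambda)$ with $\mathcal E=16\rho^3/(9k)$. In part 2, let $F=\varphi*(\rho g)$. In both cases $F\ge\rho\,\varphi*\kappa$, so $|r|=o(F)$ uniformly. Monotonicity of $N$ and the triangle inequality give
$$\sqrt N\le\sqrt{I(F+r)}\le(1+o(1))\Big\{\sqrt{I(F)}+\Big(\int r'^2/F\Big)^{1/2}\Big\}. \tag{A.4}$$

In part 2, $I(F)\le\rho I(g)\sim2\rho/W=4\rho^2/k$. By (A.3), $\int r'^2/F\le C_\eta\rho T^2k^{-1-\eta}=o(1/k)$. Hence $N\le(1+o(1))(1+\eta)^2\log(k)/(\pi^2k)$, as required.

In part 1,
$$\rho^2\int g'^2\sim\frac{8\rho^2}{3W}=\mathcal E,\qquad\frac H\rho=\Big(\frac{2b}{9k}\Big)^{1/3}\to\infty,\qquad\frac WD=\frac{3kH}{b\rho}\to0.$$
Using $\int|g'|=2$ and (A.2), we obtain
$$I(F)\le\int\frac{(\rho g'+\lambda')^2}\lambda\le(1+o(1))\frac{\mathcal E}H+\frac{4\rho}D+\frac{4H^2}b\sim3\Big(\frac{\mathcal E^2}b\Big)^{1/3}.$$
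Also, (A.2) and (A.3) give $\int r'^2/F\le C_\eta\rho^2T^2k^{-1-\eta}/H=o(\mathcal E/H)$. By (A.4),
$$N\le(1+o(1))\,(256/3)^{1/3}\rho^2(k^2b)^{-1/3}. \tag{A.5}$$
Substituting $\rho^2=(1+\eta)^2\log(k)/(4\pi^2)$ gives the upper bound in part 1.

**A score that controls VIOM outliers.** Let $\chi$ be bounded, integrable and Lipschitz, with
$$\int\chi'\varphi_v\ge0\quad\text{for all }v\ge1. \tag{A.6}$$
For $a>0$ with $a\|\chi\|_1\to0$, define $d$ by $4d=a^2\|\chi\|_2^2+2ad\|\chi\|_1$, so that $d\sim a^2\|\chi\|_2^2/4$. Let $\psi=d\operatorname{sign}+a\chi$.

The jump of $\psi$ contributes $4d\varphi_v(0)$ to $\int2\psi'\varphi_v$. By the choice of $d$, we also have $\int(\psi^2-d^2)\varphi_v\le4d\varphi_v(0)$. Hence
$$\int(2\psi'-\psi^2)\varphi_v\ge2a\int\chi'\varphi_v-d^2,$$
and (A.1) yields
$$N\ge2a\int\chi'\varphi+k\inf_\mu h_\psi(\mu)-(1+b)d^2. \tag{A.7}$$

**Lower bound in part 3.** Take $\chi=-\varphi'$. Then $\int\chi'\varphi_v=\int\varphi'\varphi_v'\ge0$, and $\int\chi'\varphi=\|\chi\|_2^2=\mathcal E=1/(4\sqrt\pi)$. Choose $a=2(b\mathcal E)^{-1/3}$. We have $\inf h_\psi\ge-Ca$ and $(1+b)d^2\sim a\mathcal E/2$. Since $k\to0$, (A.7) gives
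$$N\ge(3/2-o(1))\,a\mathcal E=(3-o(1))(\mathcal E^2/b)^{1/3}.$$

**A deconvolved sign function.** For the remaining lower bounds, redefine $T=\sqrt{(1-\eta)\log k}$ and $\rho=T/(2\pi)$.

Fix an even Schwartz probability density $K_1$ whose Fourier transform is supported in $[-1,1]$ and which satisfies $K_1(0)\ge(1-\eta)/(2\pi)$. One can take $K_1(x)=|\int u(t)e^{itx}dt|^2/(2\pi\|u\|_2^2)$, where $u$ is smooth, even, supported in $(-1/2,1/2)$ and close in $L_2$ to the indicator of that interval.

Put $K(x)=TK_1(Tx)$, so that $K(0)\ge(1-\eta)\rho$. Let $K^\circ$ have Fourier transform $\hat K(t)e^{t^2/2}$. Then $K^\circ$ is even, $\int K^\circ=1$ and $\varphi*K^\circ=K$. Three integrations by parts in the inversion formula give
$$|K^\circ(x)|\le C_\eta T^4e^{T^2/2}q(x),\qquad q(x):=(1+|x|)^{-3}.$$
Note that $q$ is a probability density. Define
$$R(x)=2\int_0^x\{(1-\eta)K^\circ+\eta q\}-\operatorname{sign}(x),\qquad\Lambda=(1-\eta)K+\eta\,\varphi*q.$$
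Then $\Lambda$ is a probability density and $\varphi*(\operatorname{sign}+R)'=2\Lambda$. Writing $R$ as a tail integral shows that
$$|R(x)|\le\Theta(1+|x|)^{-2},\qquad R^2\le\Theta^2q,\qquad\text{where }\Theta^2=C_\eta T^8k^{1-\eta}. \tag{A.8}$$

**Lower bound in part 2.** Take $\psi=a(\operatorname{sign}+R)$ with $a=2\rho/k$. Then $\psi^2\le(1+\eta)a^2+(1+1/\eta)a^2\Theta^2q$ and $a\Theta^2\to0$. The term $4a\eta\,\varphi*q$ in $4a\Lambda$ therefore eventually dominates the contribution of $R^2$. This leaves
$$h_\psi\ge4a(1-\eta)K-(1+\eta)a^2.$$
Since $K\ge0$ and $n\sim k$, (A.1) gives
$$N\ge4a(1-\eta)^2\rho-(1+\eta)a^2n=(4-O(\eta)-o(1))\rho^2/k.$$
This matches the upper bound.

**Lower bound in part 1.** Set $W=3k/(2\rho)$ and $a=(36k/b)^{1/3}/W$. Then $aW\to0$ and $\Theta^2=o(W)$. Introduce the probability density
$$U(x)=\frac{1-\eta}{2W}\mathbf 1\{|x|\le W\}+\frac\eta Wq(x/W),\qquad\|U\|_\infty=\frac{1+\eta}{2W},$$
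and let
$$\chi(x)=\operatorname{sign}(x)\int_{|y|>|x|}U(y)\,dy+R(x).$$
The two jumps at zero cancel, and $\varphi*\chi'=2(\Lambda-\varphi*U)$.

We first check (A.6). A centered normal law is a mixture of centered uniform laws. It therefore suffices to show that $\Lambda$ gives every interval $[-t,t]$ at least as much mass as $\varphi*U$ does; the case $v=1$ then follows by continuity. The $\Lambda$-mass outside $[-t,t]$ is at most $C_\eta/t^2$.

- If $t\le W/4$, the $(\varphi*U)$-mass of $[-t,t]$ is at most $2t/W\le1/2$. Its $\Lambda$-mass is at least $\min(t/C_\eta,1/2)$, by the component $\eta\,\varphi*q$ and the tail bound.
- If $t>W/4$, the $(\varphi*U)$-mass outside $[-t,t]$ is at least $\frac\eta2(1+t/W)^{-2}\ge\eta W^2/(50t^2)$.

In both ranges the comparison holds once $W$ is large, which proves (A.6).

The tail integral of $U$ is a convex combination of $(1-|x|/W)_+$ and $(1+|x|/W)^{-2}$. Each has squared $L_2$ norm $2W/3$. With (A.8), this gives $\|\chi\|_2^2\le(1+o(1))2W/3$ and $\|\chi\|_1=O(W)$. So (A.7) applies, $d=o(a)$, and
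$$(1+b)d^2\le(1+o(1))\frac{ba^4W^2}{36}=(1+o(1))\tfrac23a\rho.$$

Next, $h_\psi=4d\varphi+4a(\Lambda-\varphi*U)-\varphi*\psi^2$, and $\psi^2\le8a^2+2a^2\Theta^2q$. As $a\Theta^2\to0$, the last term is again dominated by $4a\eta\,\varphi*q$. Since $a^2=o(a/W)$,
$$k\inf h_\psi\ge-k\{2(1+\eta)a/W+8a^2\}=-(1+\eta+o(1))\tfrac43a\rho.$$
Finally, $2a\int\chi'\varphi=4a\{\Lambda(0)-\varphi*U(0)\}\ge4a\{(1-\eta)^2\rho-1/W\}$. Substituting these three bounds in (A.7) gives
$$N\ge(2-O(\eta)-o(1))\,a\rho,\qquad\text{where }2a\rho=(256/3)^{1/3}\rho^2(k^2b)^{-1/3}.$$
This matches (A.5) and completes parts 1–3.

**The uniform bound (3).** By parts 1–3 there is a universal $t_0\ge e$ such that their formulas hold within a factor of two on the respective sets
$$\{k\ge t_0,\ b\ge t_0k\},\qquad\{k\ge t_0,\ b=0\},\qquad\{k=0,\ b\ge t_0\}.$$
For the lower bound, increase $k$ to $k'=\max(k,t_0)$ and $b$ to $b'=\max(b,t_0k')$. This does not increase $N$, and $k'\asymp1+k$, $b'\asymp n$. Part 1 then applies.

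For the upper bound, use part 1 if $k\ge t_0$ and $b\ge t_0k$. If $k\ge t_0$ and $b<t_0k$, use $N\le N(1,k,0)$ and part 2. If $k<t_0$, use $N\le N(1,0,b)\le C\min(1,b^{-1/3})$. ∎

### Proof of Proposition 1

Take $m=1$.

*Part 1.* If $n<2$, use $\mathcal I(\psi)\le N\le1$. Otherwise let $\lambda(x)=\frac12e^{-|x|/(n-1)}$, $F=\varphi*\lambda$ and $f=\varphi+F$. Then $\delta_0+\lambda\in\mathcal G(c)$ and $F\le f\le CF$. As $d\psi$ is a positive measure, $0\le A(\psi,f)\le CA(\psi,F)$. Also $B(\psi,f)\ge B(\psi,F)$. Hence $\mathcal I(\psi)\le CI(F)\le C/(n-1)$.

*Part 2.* If $k\le4$, use $\mathcal I(\psi)\le N$. Otherwise let $W=(k-2)/2$ and $g(x)=\min\{1,e^{-(|x|-2)/W}\}$. Let $\lambda$ be the Laplace function of mass $b$ and scale $D=k^{1/3}n^{2/3}\ge2W$. The measure
$$G=\delta_0+g\mathbf 1\{|x|>1\}\,dx+\lambda\,dx$$
belongs to $\mathcal G(c)$. Put $f=\varphi*G$ and $F=\varphi*(g+\lambda)$. Then
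$$(f-F)'(r)=\varphi(r)\{2e^{-1/2}\sinh r-r\}$$
has the sign of $r$, so $A(\psi,f)\le A(\psi,F)$. Moreover $\varphi*\mathbf 1_{[-1,1]}\le2e^2\,\varphi*\mathbf 1_{\{1<|x|<2\}}\le2e^2f$. Thus $F\le Cf$ and $B(\psi,F)\le CB(\psi,f)$.

If $A(\psi,f)<0$, some mixture of $G$ and $n\delta_0$ has $A=0$, and so $\mathcal I(\psi)=0$. Otherwise
$$\mathcal I(\psi)\le CI(F)\le C\Big\{\int\frac{g'^2}{g+\lambda}+\frac b{D^2}\Big\}\le C\Big\{\min\Big(\frac1k,\frac D{kb}\Big)+\frac n{D^2}\Big\}\le\frac C{k^{2/3}n^{1/3}}.$$
The last step uses that either $b\ge n/3$ or $k\ge n/2$. Now apply (3). ∎

### Proof of Theorem 2

We say that an event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O((np)^{-a})$ for every fixed $a$, uniformly over the model. Constants may depend on $C_0$. We call a case *regular* if it is not one of the leverage points in Condition B.

By Bernstein's inequality, a binomial count with mean $\nu$ satisfies, w.o.p.,
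$$|\text{count}-\nu|\le\nu/L+2L^3. \tag{A.9}$$
Let $c_t$ list the numbers of regular clean, MSOM and VIOM cases in batch $t$. By (A.9), Lemma B.2, and the homogeneity and monotonicity of $N$, w.o.p.
$$N(c_t)\ge(1-o(1))\pi_tN\ge\tfrac12(s+\ell^2)L^{28}\quad\text{for all }t. \tag{A.10}$$
Condition on such an assignment. We show by induction that, w.o.p.,
$$\operatorname{supp}\beta^{(t)}\subseteq\operatorname{supp}\beta,\qquad\|\beta^{(t)}-\beta\|_\infty\le2L\tau_t,\qquad\tau_t\le M. \tag{A.11}$$
This holds for $t=0$. Condition on the earlier rounds, assume (A.11) for $t-1$, and put $u=\beta-\beta^{(t-1)}$ and $\sigma_u^2=\sigma^2+u^T\Sigma u$.

**Decomposition.** For regular cases define
$$w_i=(x_i^Tu+\sigma e_i)/\sigma_u,\qquad\xi_i=\Sigma^{-1}x_i-uw_i/\sigma_u.$$
Then $w_i$ is standard normal, and $\xi_i\sim\mathcal N(0,\Sigma^{-1}-uu^T/\sigma_u^2)$ is independent of $(w_i,z_i,\mu_i)$. The argument of $\psi_c$ equals
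$$(\alpha-\theta+\sigma\mu_i)/\varsigma+\{(\sigma_u/\varsigma)w_i+z_i/L\}. \tag{A.12}$$
For a fixed candidate let $A=L\sum'E\psi_iz_i$ and $B=\sum'E\psi_i^2$, where $\sum'$ runs over the regular cases of the batch. Regressing $w_i$ and $z_i$ on the Gaussian variable in braces gives $\sum'E\psi_iw_i=(\sigma_u/\varsigma)A$.

**Concentration.** W.o.p., all $|z_i|$ are at most $L$, and so are $|w_i|$ and $\|\Sigma^{-1}x_i\|_\infty$ for regular cases. Truncating $z_i$ and $w_i$ at $L$ changes the expectations above by $o(1)$.

The truncated summands $\psi_iz_i$ and $\psi_iw_i$, and the summands $\psi_i^2$, are bounded by $CL^{3/2}$. Each sum has variance at most $CL^2B$. Apply Bernstein's inequality at level $e^{-L^2}$, and bound the contribution of the leverage points directly. W.o.p., for all candidates simultaneously,
$$|\hat A-A|+|\hat B-B|+\Big|{\sum}'\psi_iw_i-\frac{\sigma_u}\varsigma A\Big|\le C(L^3\sqrt B+L^5+\ell L^3). \tag{A.13}$$

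**A good candidate exists.** Take $c=c_t$, the center closest to $\alpha$, and the scale closest to $\sigma_u(1-L^{-2})^{-1/2}$. By (A.11), this last value lies in the range of the grid. In (A.12) we then have $|\alpha-\theta|/\varsigma\le n^{-2}$, and the Gaussian term has variance $1+O(n^{-2})$. Rescaling $\mu_i$ preserves its type.

The normal density and its derivative are locally Lipschitz in $L_1$ as functions of the mean and variance. The two discretization errors therefore change $2A-B$ by $O(L/n)$. With $\iota=1-1/L$, we have the identity $2\iota A_0-\iota^2B_0=\iota(2A_0-B_0)+\iota B_0/L$. Applied to the unscaled score, it combines with (5) to give
$$2A-B\ge(1-1/L)\{N(c_t)-2\}+B/L.$$
Since $B/L-CL^3\sqrt B\ge-CL^7$, (A.10) and (A.13) show that $\hat N\ge(1-o(1))\pi_tN\ge N_0$. The selected candidate thus satisfies
$$\tau^\circ\le(1+o(1))\frac{\sigma_u}{\sqrt{\pi_tN}}\le L^{-13}\sigma_u. \tag{A.14}$$
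By (A.11), $\sigma_u\le\sigma+C\sqrt s\,L\tau_{t-1}$. Condition D then gives
$$\tau_t\le(1+o(1))\frac\sigma{\sqrt{\pi_tN}}+L^{-4}\tau_{t-1}\le M. \tag{A.15}$$

**The update.** For the selected candidate, $\hat B\le2\hat A$ and $N_0\le\hat N\le2\hat A$. Hence (A.13) implies $B\le C\hat A$, and its right side is at most $CL^3\sqrt{\hat A}$. Since $\varsigma/\sqrt{\hat A}\le\sqrt2\,\tau^\circ$,
$$\Big|\frac{\varsigma}{\sigma_u\hat A}{\sum}'\psi_iw_i-1\Big|\le\frac{CL^3}{\sqrt{N_0}}+\frac{CL^3\tau^\circ}{\sigma_u}\le CL^{-8}.$$
The leverage points contribute at most $C\varsigma\ell L^{3/2}/\hat A\le CL^{-8}\tau_t$ to each coordinate of the update. Therefore, w.o.p.,
$$\|\tilde\beta^{(t)}-\beta-S\|_\infty\le CL^{-8}(\|u\|_\infty+\tau_t),\qquad S:=\frac\varsigma{\hat A}{\sum}'\psi_i\xi_i+\Xi.$$

Now condition also on all $(w_i,z_i,\mu_i)$ and on the leverage points. This fixes the selected candidate and $\tau_t$, and leaves the law of the $\xi_i$ unchanged. So $S$ is centered Gaussian with covariance $\tau_t^2\Sigma^{-1}-\Omega$, where
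$$\Omega=\frac{\varsigma^2}{\hat A^2}\Big\{\Big({\sum}'\psi_i^2\Big)\frac{uu^T}{\sigma_u^2}+\Big(\hat B-{\sum}'\psi_i^2\Big)\Sigma^{-1}\Big\}.$$
Draw $S'\sim\mathcal N(0,\Omega)$ conditionally independently of $S$, and set $\zeta=(S+S')/\tau_t$. If no candidate qualifies, draw $\zeta\sim\mathcal N(0,\Sigma^{-1})$ afresh. In either case the conditional law of $\zeta$ is $\mathcal N(0,\Sigma^{-1})$, so $\zeta$ is independent of $\tau_t$.

By (A.14) and $\hat N\ge N_0$, we have $\Omega_{jj}\le L^{-26}\|u\|_\infty^2+CL^{-21}\tau_t^2$. Thus w.o.p. $\|S'\|_\infty\le CL^{-8}(\|u\|_\infty+\tau_t)$. As $\|u\|_\infty\le2L\tau_{t-1}\le2L^5\tau_t$, we obtain
$$\|\tilde\beta^{(t)}-\beta-\tau_t\zeta\|_\infty\le\tau_t/L^2. \tag{A.16}$$
W.o.p. $\|\zeta\|_\infty\le L-1$, so thresholding at $L\tau_t$ gives (A.11) for round $t$.

Iterating (A.15) gives $\tau_J\le2L\sigma/\sqrt N+L^{-4J}M\le3L\sigma/\sqrt N$, because $L^{-4J}$ is smaller than any fixed power of $1/(np)$. The last round then gives $\hat\tau\le(1+o(1))\sigma/\sqrt N$, and (A.16) is the claimed expansion. The operation count follows from Lemma B.1 and the number of candidates. ∎

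### Proof of Theorem 3

**Upper bounds.** Clip all estimates to $[-M,M]^p$. The losses are then polynomially bounded, so the exceptional event in Theorem 2 is negligible. Part 1 follows at once.

For part 2, let $t=\sqrt{2\log(p/s)}$ and soft-threshold $\tilde\beta$ at $\hat\tau(t+L^{-2})$. A null coordinate has error at most $\hat\tau(|\zeta_j|-t)_+$, and $E(|Z|-t)_+^2\le e^{-t^2/2}=s/p$. An active coordinate has error at most $\hat\tau(|\zeta_j|+t+2L^{-2})$. The risk is therefore at most $(1+o(1))\sigma^2\{s+s(t+2)^2\}/N$, as required.

For part 3, select $j$ when $|\tilde\beta_j|>\hat\tau(\sqrt{2\log p}+L^{-2})$. The expected number of false positives is at most $pP(|Z|>\sqrt{2\log p})+o(1)\to0$. For $\varrho>1$, the expected number of false negatives is at most
$$sP\big\{Z>\sqrt{2\log s}+\tfrac12(\varrho-1)\sqrt{2\log p}\big\}+o(1)\to0.$$

**Reduction of the lower bounds to i.i.d. errors.** Take $\alpha=0$, $\sigma=1$ and no leverage points. Put
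$$k'=\{(1-2/L)k-4L^3\}_+,\qquad b'=\{(1-2/L)b-4L^3\}_+,$$
$$m'=\min\{(1+2/L)m+4L^3,\ n-k'-b'\},\qquad b''=n-m'-k'\ge b'.$$
By Lemma B.2 and monotonicity, some $G\in\mathcal G(m',k',b'')$ has $I(f)\le(1+o(1))N$, where $f=\varphi*G$. Draw the types and shifts independently according to $G/n$. The errors are then i.i.d. with density $f/n$.

By (A.9), w.o.p. there are at most $k$ MSOM outliers and at least $m$ clean cases. If $m'$ equals the first term of its minimum, the latter follows from the clean count. If it equals the second, then $b''=b'$ and it follows from the two outlier counts. Any VIOM outliers in excess of $b$ can be regarded as MSOM outliers with randomly drawn shifts, and the total number of MSOM outliers remains at most $k$.

Hence, up to a negligible total variation error, the i.i.d. model is a mixture of admissible models with the same $\beta$. It suffices to prove the lower bounds for i.i.d. errors with known density $f/n$.

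**Part 1.** The information matrix is $I(f)\Sigma$. The van Trees inequality bounds the Bayes error matrix from below by the inverse of the sum of the sample and prior information matrices (see Gill and Levit 1995). Use independent priors with density $M^{-1}\cos^2\{\pi\beta_j/(2M)\}$ on $[-M,M]$. The Bayes risk is then at least
$$\operatorname{tr}\big[\{I(f)\Sigma+\pi^2M^{-2}I_p\}^{-1}\big]\ge(1-o(1))\operatorname{tr}(\Sigma^{-1})/N.$$

For the other two parts, fix a small $\eta>0$ and an amplitude $a>0$. Draw a uniform set $\mathcal S$ of $s$ features and a uniform $j\in\mathcal S$. Let $\beta$ equal $a$ on $\mathcal S\setminus\{j\}$, $t$ at $j$, and zero elsewhere. Write $P_t$ for the joint law of $\mathcal S$, $j$ and the data. Given $\beta$ and the data, $j$ is uniform over the $p-s+1$ null features under $P_0$, and over the $s$ active features under $P_a$.

**Part 2.** Let $a=(1-\eta)\sqrt{2\log(p/s)/N}$. We may assume that the maximal risk of $\hat\beta$ is at most $sa^2$. Then
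$$P_0(\hat\beta_j>\eta a)\le\frac{s}{\eta^2(p-s+1)}.$$
Lemma B.3 with $R=(p/s)^{1-\eta/2}$ gives $P_a(\hat\beta_j>\eta a)\to0$. The risk under $P_a$ is thus at least $(1-o(1))s(1-\eta)^2a^2$. Let $\eta\to0$.

**Part 3.** For $\varrho<1$, let $a=\varrho(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt N$ and $t=\varrho\sqrt{2\log p/N}$. Suppose that the expected number of selection errors tends to zero uniformly. Then $P_0(j\in\hat{\mathcal S})=o(1/p)$ and $P_a(j\notin\hat{\mathcal S})=o(1/s)$. Lemma B.3, with $R=p$ and then $R=s$, shows that both events have $P_t$-probability tending to zero. They are complementary, which is a contradiction. ∎

## Appendix B: Technical Details

### B.1 Computing Nearly Minimax Scores

**Lemma B.1.** *Let $n$ be large and let $c$ have total at most $2n$. There is a step function $\psi_c$, with cells of length $n^{-2}$ and support in $[-n^3,n^3]$, that satisfies (5). It can be computed with polynomially many operations in $n$.*

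*Proof.* Put $\Gamma=2\sqrt{\log n}$. For $f=\varphi*G$,
$$\sup_{|\psi|\le\Gamma}(2A-B)=I(f)-\int(|f'/f|-\Gamma)_+^2f.$$
We have $-f'/f=E(Z\mid\mu+Z)$ when $\mu$ is drawn from the normalized $G$. By Jensen's inequality, the last integral is at most $2nE(|Z|-\Gamma)_+^2\le2/n$.

The ball $\{|\psi|\le\Gamma\}$ is convex and weak-* compact. The function $2A-B$ is concave and weak-* upper semicontinuous in $\psi$, and affine in $G$ on the convex set $\mathcal G(c)$. Under these hypotheses the maximum over $\psi$ and the infimum over $G$ commute (Fan 1953). So some $\psi$ in the ball has $V_c(\psi)\ge N(c)-2/n$.

Let $\kappa(x)=\exp\{-x^2/(2n^4)\}$. Since $\kappa^2\le\kappa$ and $\kappa$ is $n^{-2}$-Lipschitz, $h_{\kappa\psi}\ge\kappa h_\psi-C\Gamma^2n^{-2}$. For $G\in\mathcal G(m,k,b)$, the measure $\kappa G$ lies in $\mathcal G(m,k_1,b_1)$ for some $k_1\le k$ and $b_1\le b$. The infima in (A.1) are non-positive, so $V_c(\kappa\psi)\ge V_c(\psi)-o(1)$.

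Setting $\kappa\psi$ to zero outside $[-n^3,n^3]$ changes it by an exponentially small amount. Next replace it by its cell averages. Cell averaging is self-adjoint, moves a smooth function $g$ by at most $n^{-2}\|g'\|_1$ in $L_1$, and satisfies $(\bar\psi)^2\le\overline{\psi^2}$. It therefore lowers $h$ by at most $C\Gamma^2n^{-2}$ at every point. The resulting step function has $V_c\ge N(c)-o(1)$.

Finally, $V_c$ is concave in the $2n^5$ step heights. The function $h_\psi$ is $C\Gamma^2$-Lipschitz, and both $h_\psi(\mu)$ and $Eh_\psi(\sqrt\omega Z)$ are $O(\Gamma^2n^{-2})$ once $|\mu|,\sqrt\omega\ge n^5$. The infima in (A.1) can thus be restricted to grids of spacing $n^{-2}$ and range $n^5$, at total cost $o(1)$. What remains is to maximize a sum of minima of polynomially many concave quadratics over a box. The ellipsoid method does this to accuracy $1/2$ in polynomial time. ∎

### B.2 Stability of the Effective Sample Size

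**Lemma B.2.** *Let $n$ be large. If $c,c'\in[0,\infty)^3$ have totals at most $n$ and $|c_j'-c_j|\le2c_j/L+4L^3$ for $j=1,2,3$, then*
$$|N(c')-N(c)|\le C\{N(c)/L+L^4\}.$$

*Proof.* Choose $c''$ with $|c_j''-c_j|\le2c_j/L$ and $|c_j''-c_j'|\le4L^3$. The scores of Lemma B.1 have $|h_\psi|\le CL$. Applying (A.1) to $c'$ with the score for $c''$, and conversely, gives $|N(c')-N(c'')|\le CL^4$.

By (3), $0\le N\le CN(c)$ on the box $\prod_j[c_j/2,3c_j/2]$. Convexity then bounds both $N(c'')$ and $N(2c-c'')$ by $(1+C/L)N(c)$. It also gives $N(c'')\ge2N(c)-N(2c-c'')\ge(1-C/L)N(c)$. ∎

### B.3 A Change of Measure

**Lemma B.3.** *Let $\Sigma=I_p$, and let $P_t$ be as in the proof of Theorem 3. Fix $\eta\in(0,1)$. Suppose that $1\le R\le p$ and $N(t-t')^2/2\le(1-\eta)\log R$. If a sequence of events $\mathcal A$ satisfies $P_{t'}(\mathcal A)=o(1/R)$, then $P_t(\mathcal A)\to0$.*

*Proof.* Put $\delta=t-t'$. Condition D gives $|\delta|\le L^{-14}$. Under $P_t$, write $\varepsilon_i$ for the errors and set
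$$W_i=\{f(\varepsilon_i+\delta x_{ij})/f(\varepsilon_i)\}^{1/2}-1.$$
The $W_i$ are i.i.d., and $\log(dP_t/dP_{t'})=-2\sum_i\log(1+W_i)$. We have $2EW_i=-EW_i^2$. The Cauchy–Schwarz inequality gives $\|\sqrt f(\cdot+\theta)-\sqrt f\|_2^2\le\theta^2I(f)/4$. Hence $\sum_iEW_i^2\le\nu:=\delta^2I(f)/4$.

Next,
$$f(\varepsilon+\theta)/f(\varepsilon)=E(e^{-\theta Z-\theta^2/2}\mid\varepsilon),$$
where $Z$ is the Gaussian component of $\varepsilon$. By Jensen's and Markov's inequalities, this ratio differs from one by more than $2/L$ with probability at most
$$L\,E\big(|e^{-\theta Z-\theta^2/2}-1|-1/L\big)_+.$$
This is $o(1/n)$ uniformly in $|\theta|\le L^{-13}$. As $\max_i|x_{ij}|\le L$ w.o.p., we get $\max_i|W_i|\le2/L$ with probability tending to one.

On that event, $-2\log(1+W_i)\le-2W_i+(1+C/L)W_i^2\mathbf 1\{|W_i|\le1\}$. The sums $-2\sum_iW_i$ and $\sum_iW_i^2\mathbf 1\{|W_i|\le1\}$ each have mean at most $\nu$ and variance at most $4\nu$. Therefore
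$$\log(dP_t/dP_{t'})\le(2+o(1))\nu+O_P(\sqrt\nu)\le\log R+O_P(1),$$
where the last step uses $2\nu\le(1-\eta+o(1))\log R$. For every $x>0$,
$$P_t(\mathcal A)\le e^xR\,P_{t'}(\mathcal A)+P_t\{\log(dP_t/dP_{t'})>\log R+x\}.$$
Let $n\to\infty$ and then $x\to\infty$. ∎
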